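# Can Shrinkage Dominate the Least Squares Forecast When the Predictors Are Stationary Time Series?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The case for empirical Bayes forecasting with $k$ predictors starts from the inadmissibility of OLS when $k\ge3$. That result carries over from estimation to forecasting if the next predictor vector has, given the sample, the same second moments as the sample. We ask what remains when the predictors are instead a stationary time series with an unknown law. The setting is one-step forecasting under quadratic loss, with $T\ge k+2$ observations, i.i.d. normal errors and strictly exogenous predictors. There are two answers. Over the class of stationary predictors, the OLS forecast is admissible for every $k$: any other forecast is strictly worse for some coefficients and some bounded, finitely dependent predictor process. Over the class of mean-zero stationary Gaussian predictors with finite OLS risk, it is inadmissible once $k$ exceeds an absolute constant. A fixed-weight combination of the OLS and parametric empirical Bayes forecasts then has lower risk whatever the autocorrelations and cross correlations. Both results are exact in finite samples.

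Key Words: Admissibility, Stein effect, many predictors, stationary regressors

JEL Codes: C13, C22, C53

## 1. Introduction

Few forecasters would regress inflation on 150 monthly series by ordinary least squares (OLS). The usual justification is Stein's theorem: with three or more coefficients, some shrinkage estimator has lower risk than OLS for all parameter values. Knox, Stock and Watson (2000), henceforth KSW, start from this fact and develop empirical Bayes forecasts for the regression

$$y_{t+1}=\beta'X_t+\epsilon_{t+1},\qquad t=1,\dots,T,\tag{1.1}$$

where $X_t$ contains $k$ predictors and $k=\rho T$.

Stein's theorem concerns the whole vector $\beta$, but the forecast of $y_{T+2}$ requires only the number $\beta'X_{T+1}$. KSW connect the two problems with an assumption. They orthonormalize the predictors in sample and suppose that, given the sample, $X_{T+1}$ also has identity second moment matrix. Forecast risk then equals estimation risk, up to an additive constant. For time series this is a strong requirement. If the predictors are persistent, $X_{T+1}$ is close to $X_T$, so the sample nearly determines which linear combination of $\beta$ is needed. For one fixed linear combination, OLS is admissible.

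The natural replacement for the KSW assumption is stationarity, under which the forecast date is statistically like every date in the sample. This paper asks whether stationarity is enough. Is there a forecast that is never worse than OLS, and sometimes better, when the predictors are stationary and their law is unknown? We study this question for i.i.d. normal errors independent of the predictors, with $T\ge k+2$.

In general there is no such forecast. Theorem 1 shows that the OLS forecast is admissible for every $k$, even if the predictors are known to be bounded and $m$-dependent for some $m$. This is so although, for $k\ge3$, OLS can be improved upon under each single law in the class.

For Gaussian predictors the answer changes. Theorem 2 shows that, once $k$ exceeds an absolute constant, one James-Stein forecast dominates OLS for all mean-zero stationary Gaussian predictors with finite OLS risk. No bound on persistence is needed. The gain is at least a fixed fraction of the gain that normal-prior shrinkage achieves under the KSW assumption.

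The closest earlier work treats independent or fixed regressors. Stein (1960) and Baranchik (1973) showed that least squares is inadmissible for prediction with three or more i.i.d. normal regressors, and Dicker (2011) studied the size of the gain when $k$ is proportional to $T$. Brown (1990) showed that averaging over a random design can overturn an admissibility result that holds for each fixed design. Huber and Leeb (2012) found that, conditional on the design, the James-Stein forecast can be worse than OLS. Their result concerns one family of rules, whereas Theorem 1 covers all rules and averages over the design. For serially correlated regressors, Atanasov, Zavatone-Veth and Pehlevan (2024) give asymptotic risk formulas for ridge regression. We know of no earlier finite-sample admissibility or dominance result over either of the classes of stationary predictors considered here.

Section 2 states the results and explains how admissibility arises. Section 3 discusses their scope. Proofs are in Appendix A.

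## 2. Assumptions and Theoretical Results

### 2.1 The forecasting problem

The forecaster observes $Y=(y_2,\dots,y_{T+1})'$ and the *window* $W=(X_1,\dots,X_{T+1})$. A forecast is any measurable function $f(W,Y)$. Standardizing the predictors, computing principal components and estimating a prior can all be part of $f$.

**Assumption 1.** $T\ge k+2$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, and are independent of $\{X_t\}$. The coefficient vector $\beta$ ranges over $\mathbb R^k$.

Let $P$ be the law of $\{X_t\}$. The mean square forecast error is $\sigma^2$ plus the risk

$$R(f;\beta,P)=E\,[f(W,Y)-\beta'X_{T+1}]^2.\tag{2.1}$$

### 2.2 Forecasts

Define

$$M=\sum_{t=1}^TX_tX_t',\qquad v=M^{-1}X_{T+1},\qquad h=X_{T+1}'M^{-1}X_{T+1}.$$

The OLS forecast is $\hat f=\hat\beta'X_{T+1}$, and its risk is $\sigma^2Eh$.

Let $\hat\sigma^2$ be the sum of squared residuals divided by $T-k$, and let $F=\hat\beta'M\hat\beta/(k\hat\sigma^2)$ be the $F$-statistic for $\beta=0$. We consider the James-Stein forecasts

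$$f_c=(1-c/F)\,\hat f.\tag{2.2}$$

The case $c=1$ is the parametric Gaussian empirical Bayes forecast of KSW, with the prior mean set to zero and no adjustment for negative estimates of the prior variance. In general $f_c=(1-c)\hat f+cf_1$.

### 2.3 Results

We use two classes of predictor processes.

**Assumption 2 (the class $\mathcal P$).** $\{X_t\}$ is strictly stationary, has mean zero, is bounded, and is $m$-dependent for some finite $m$. The window $W$ has a bounded density. The bounds and $m$ may vary with the process.

**Assumption 3 (the class $\mathcal G$).** $\{X_t\}$ is a mean-zero stationary Gaussian process, $M$ is almost surely nonsingular, and $Eh<\infty$.

The OLS risk is finite throughout $\mathcal P$, as shown in the appendix. We begin with a benchmark, which is a routine application of Stein's identity in the spirit of Brown (1990).

**Proposition 1.** Let Assumption 1 hold, with $\sigma^2$ known and $k\ge3$. For each $P\in\mathcal P$ there is a forecast, depending on $P$, whose risk is strictly below that of OLS for every $\beta$.

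The main result is that no such improvement is possible when $P$ is unknown.

**Theorem 1.** Let Assumption 1 hold, with $\sigma^2$ known and any $k\ge1$. If

$$R(f;\beta,P)\le R(\hat f;\beta,P)\quad\text{for all }\beta\in\mathbb R^k\text{ and all }P\in\mathcal P,$$

then $f=\hat f$ for Lebesgue-almost every $(W,Y)$. In particular, the OLS forecast is admissible over $\mathbb R^k\times\mathcal P$.

Gaussianity of the predictors restores the Stein effect.

**Theorem 2.** There are absolute constants $k_0$, $c_0>0$ and $c_1>0$ with the following property. Let Assumption 1 hold, with $k\ge k_0$ and $0<c\le c_0$. Then for all $\beta$, $\sigma^2$ and $P\in\mathcal G$,

$$R(f_c;\beta,P)\le R(\hat f;\beta,P)-c_1c\,\frac{\sigma^2\rho^2}{\rho+\beta'\Sigma\beta/\sigma^2},\tag{2.3}$$

where $\rho=k/T$ and $\Sigma=EX_tX_t'$.

We add four comments. First, Theorem 1 applies to every forecast that differs from OLS on a set of positive measure. This includes the parametric and nonparametric empirical Bayes forecasts, ridge regression and forecasts based on model selection. Each is strictly worse than OLS for some $(\beta,P)$. That conclusion persists if $\sigma^2$ is unknown, or if the error distribution is only known to lie in a family containing the normal.

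Second, the restrictions in Assumption 2 make the theorem stronger, because they limit the processes available to refute a candidate forecast. Admissibility also holds over all stationary laws with $M$ nonsingular and $Eh<\infty$, and in that case $T\ge k+1$ suffices. This variant is proved at the end of Section A.2.

Third, the constants in Theorem 2 do not depend on $T$ or on the dynamics. The theorem covers Gaussian VARs with roots arbitrarily close to one, dynamic factor models, long memory and seasonal processes, provided that Assumption 3 holds.

Fourth, the gain in (2.3) has a familiar form. Under the KSW assumption, with $\sqrt T\beta_i$ i.i.d. $N(0,\tau^2)$, the Bayes forecast improves on the average risk of OLS by $\sigma^2\rho^2/(\rho+\rho\tau^2/\sigma^2)$. Here $\rho\tau^2$ is the expected variance of the signal, the counterpart of $\beta'\Sigma\beta$.

### 2.4 How admissibility arises

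This subsection is informal. We use the method of Blyth (1951), which looks for priors of non-negligible mass under which OLS is almost Bayes. For a given window, OLS is almost Bayes if the prior is nearly flat in the single direction $v$. The method fails in Stein's problem because a prior cannot be made flat enough in three directions at once.

Stationarity seems to impose the same obstacle. Old observations leave the window, so information about every direction must eventually be renewed, and $v$ must visit all $k$ directions. The way around this is to renew the directions one at a time.

We construct a sequence of predictors with $k$ stages. In stage $i$, predictor $i$ grows very quickly and $v$ is either parallel to the $i$th axis or negligible. Each stage has its own prior, flat along that axis and much larger than the prior of the stage before. The additional prior mass is assigned to a periodic process that skips the earlier stages. This makes $\beta$ and $P$ dependent under the prior.

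The construction involves a race. While one predictor is being enlarged, those still waiting must shrink to keep their own $v$ negligible. Because $T>k$, the active predictor can be observed twice in each round of $T$ dates, while the others are observed once. After $r$ rounds its logarithm has grown like $4^r$, and theirs have fallen only like $2^r$. This margin is enough for every $k$.

## 3. Discussion and Conclusion

The inadmissibility of the OLS forecast does not follow from stationarity and a large number of predictors. It requires further information about the predictor process. The KSW second moment assumption is one form of such information. For large $k$, mean-zero Gaussianity is another, and it allows arbitrary serial dependence.

Both theorems have limits. The processes used in Theorem 1 have extreme changes of scale, and their range of dependence can be much longer than the sample. The theorem gives no lower bound on the amount by which a shrinkage forecast loses. It therefore does not conflict with asymptotic optimality results under stronger assumptions, and it is not an argument for using OLS in practice. In Theorem 2, our proof yields a very large $k_0$ and a very small $c_0$. We do not know whether $k\ge3$ suffices, or whether the undamped rule $c=1$ dominates OLS on $\mathcal G$ for large $k$. Lagged dependent variables and multistep forecasts are outside the scope of both results.

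## Appendix A: Proofs of Theorems

By rescaling, take $\sigma^2=1$. Let $X$ be the $T\times k$ matrix with rows $X_1',\dots,X_T'$, and let $\theta_t=\beta'X_t$. For a forecast $f$, define

$$\Delta(W,\beta)=E[(f-\theta_{T+1})^2\mid W]-h\ \ge\ -h.$$

We use the following fact.

$(*)$ If $W$ has bounded support and a bounded density, then $Eh$ is at most a constant depending only on these bounds, $k$ and $T$.

To see this, note that $h\le|X_{T+1}|^2\operatorname{tr}M^{-1}$. The entry $(M^{-1})_{ii}$ is the inverse squared distance from column $i$ of $X$ to the span of the other columns. That span has codimension at least $T-k+1\ge3$, and $|x|^{-2}$ is locally integrable in three or more dimensions.

### A.1 Proof of Proposition 1

Choose an event $\mathcal E$, depending on $W$, which has positive probability and on which $M^{-1}$ is bounded. Because $W$ has a density, $A=E[vv'1_{\mathcal E}]$ is positive definite. Choose $\lambda$ such that $M^{-1}\le\lambda A$ on $\mathcal E$.

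On $\mathcal E$, draw $U\sim N(0,\lambda A-M^{-1})$ independently of the errors. Put $z=A^{-1/2}(\hat\beta+U)$ and $\tilde v=A^{-1/2}v$. Given $W$, we have $z\sim N(A^{-1/2}\beta,\lambda I)$, a law that does not depend on $W$, and $\operatorname{cov}(z,\hat f\mid W)=\tilde v$.

Consider $f=\hat f-(k-2)1_{\mathcal E}\,\tilde v'z/|z|^2$. By Stein's identity and $E[\tilde v\tilde v'1_{\mathcal E}]=I$, its risk minus that of OLS is

$$-2(k-2)^2E|z|^{-2}+(k-2)^2E|z|^{-2}<0,$$

where the expectations are under $N(A^{-1/2}\beta,\lambda I)$. Averaging $f$ over $U$ removes the randomization without increasing the risk. ∎

### A.2 Proof of Theorem 1

Let $f$ satisfy the hypothesis of the theorem.

Call $p:\mathbb R^k\to(0,\infty)$ a *weight* if it is a finite linear combination of centered Gaussian densities. Let $\phi$ be the standard normal density on $\mathbb R^T$, and define

$$\bar p(Y)=\int\phi(Y-X\beta)p(\beta)\,d\beta,\qquad I(v,p)=\int\frac{(v'\nabla p)^2}{p}\,d\beta.$$

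Let $p_*(\beta)=e^{-|\beta|^2/2}$ and $D(W)=\int(f-\hat f)^2\,\bar p_*\,dY$.

The first lemma is the standard bound used with Blyth's method; see Brown (1971).

**Lemma 1.** If $M$ is nonsingular and $p$ is a weight, then

$$\int\Delta(W,\beta)p(\beta)\,d\beta\ge-I(v,p).\tag{A.1}$$

If also $p\ge p_*$, then

$$\int\Delta(W,\beta)p(\beta)\,d\beta\ge\tfrac12D(W)-2I(v,p).\tag{A.2}$$

*Proof.* Let $f_p$ be the posterior mean of $\theta_{T+1}$ under $p$. Then

$$\int\Delta\,p\,d\beta=\int(f-f_p)^2\bar p\,dY-\int(\hat f-f_p)^2\bar p\,dY.$$

We have $(\hat f-\theta_{T+1})\phi(Y-X\beta)=v'\nabla_\beta\phi(Y-X\beta)$. Integration by parts gives

$$(\hat f-f_p)\bar p=-\int\phi(Y-X\beta)\,v'\nabla p\,d\beta.$$

By the Cauchy-Schwarz inequality, $\int(\hat f-f_p)^2\bar p\,dY\le I(v,p)$. This proves (A.1). For (A.2), use $(f-f_p)^2\ge\frac12(f-\hat f)^2-(\hat f-f_p)^2$ and $\bar p\ge\bar p_*$. ∎

A *state* is an ordered list of $T$ vectors that span $\mathbb R^k$. For a state $A$, let $\lambda(A)$ be the smallest eigenvalue of its moment matrix $M(A)$. A *path* is a finite sequence of vectors in which every $T$ consecutive terms form a state. Its *windows* are its blocks of $T+1$ consecutive terms, and each window has its own $v$. A path leads from its first state to its last. A *loop* is a path, with at least one window, that leads from a state to itself.

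For a window $W$ and $\eta>0$, let $W^\eta=sW+\eta\xi$. Here $s$ is a random sign, and $\xi$ is an independent array of i.i.d. entries uniform on $[-1,1]$. Put $\Delta_\eta(W,\beta)=E\Delta(W^\eta,\beta)$. By $(*)$, this is bounded below uniformly in $\beta$.

**Lemma 2.** For every loop, every $\eta>0$ and every $\beta$, the sum of $\Delta_\eta(W,\beta)$ over the windows of the loop is at most zero.

*Proof.* Let the loop have $n$ windows. Extend it to an $n$-periodic sequence $z_0,z_1,\dots$, and write $W_j=(z_j,\dots,z_{j+T})$.

Let $B_t$, $s_t$ and $\xi_t$, $t\in\mathbb Z$, be mutually independent. Here $B_t$ is Bernoulli($\pi$), $s_t$ is a random sign, and $\xi_t$ is uniform on $[-1,1]^k$. Let $a_t=\min\{j\ge0:B_{t-j}=1\}$ and $m=\lceil\pi^{-2}\rceil$. Define

$$X_t=s_{t-a_t}\,z_{a_t}\,1(a_t<m)+\eta\xi_t.$$

This process is a fixed function of the last $m$ innovations, and it belongs to $\mathcal P$.

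For $0\le j<m-T$, the event $\{a_1=j,\ B_2=\dots=B_{T+1}=0\}$ has probability $\pi(1-\pi)^{j+T}$. Given this event, the observed window is distributed as $W_j^\eta$. As $\pi\to0$, the total probability of these events over each residue class of $j$ modulo $n$ tends to $1/n$.

The remaining event has probability tending to zero. Given it, the expectation of $\Delta$ is bounded below by a constant not depending on $\pi$, by $(*)$ applied conditionally on $\{B_t,s_t\}$. By hypothesis $E\Delta\le0$. Letting $\pi\to0$ proves the claim. ∎

The next lemma shows that it is cheap to leave a state in which $\beta$ is precisely estimated.

**Lemma 3.** For any states $A$ and $B$, there is a path from $A$ to $B$ whose windows satisfy $\sum|v|^2\le6T/\lambda(A)$.

*Proof.* We first show that some path from $A$ to $B$ exists. Insert $T$ vectors between $A$ and $B$. The moment determinant of each resulting block of length $T$ is a polynomial in the inserted vectors. It is not the zero polynomial, because it is positive when the inserted list equals $A$ (for blocks meeting $A$) or $B$ (for the other blocks). A generic choice therefore gives a path $\Gamma$.

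Let $A=(x_1,\dots,x_T)$, and append $2x_1,\dots,2x_T$. At each step the current moment matrix satisfies $M\ge M(A)\ge x_ix_i'$. Hence

$$|v|^2=4x_i'M^{-2}x_i\le4/\lambda(A).$$

Repeating this $j$ times leads to $2^jA$, with $\sum|v|^2\le16T/(3\lambda(A))$.

Next follow $2^j\Gamma$ to $2^jB$. Scaling a window by $2^j$ scales $v$ by $2^{-j}$, so this part contributes $O(4^{-j})$.

Finally append $B$. When a term $x$ of $B$ is appended, the current state contains $2^jx$ and has $M\ge M(B)$. Thus $|v|^2\le4^{-j}/\lambda(B)$. Taking $j$ large completes the proof. ∎

**Lemma 4.** Let $W_0$ be a window whose first $T$ terms and last $T$ terms are both states. There are integers $n$ and $J$ such that the following holds for all sufficiently large $Q$. There is a path with $n$ windows, the first of which is $W_0$, divided into $J$ consecutive nonempty segments. There are also unit vectors $u_1,\dots,u_J$ and numbers $Q_1=Q$, $Q_{j+1}\ge Q_j^{4k}$, such that:

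(i) each window in segment $j$ has either $v$ parallel to $u_j$ with $|v|\le Q_j$, or $|v|\le Q_j^{-3}$;

(ii) the last state has $\lambda\ge Q_J^6$.

*Proof.* Let $e_1,\dots,e_k$ be the coordinate vectors. By Lemma 3, fix a path that starts with $W_0$ and ends at the state $(e_1,\dots,e_k,0,\dots,0)$. Make each of its windows a separate segment, with $u_j$ parallel to its $v$ and $Q_{j+1}=Q_j^{4k}$. Condition (i) holds on these segments for large $Q$.

We add $k$ more segments, called stages, and write their numbers $Q_j$ as $q_1,\dots,q_k$. The first, $q_1$, is given by the rule above. Choose positive integers $r_k,r_{k-1},\dots,r_1$, in that order, such that

$$4^{r_i-1}-1\ \ge\ 3\prod_{l=i}^k(8k\,2^{r_l}).\tag{A.3}$$

This is possible because the left side grows like $4^{r_i}$ and the right side like $2^{r_i}$. The $r_i$ do not depend on $Q$. Put

$$q_{i+1}=q_i^{\,8k\,2^{r_i}},\qquad i=1,\dots,k.$$

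Stage $i$ has direction $e_i$ and consists of $r_i$ rounds. A round appends $T$ vectors, which replace positions $1,\dots,T$ of the state in turn. Position $l\le k$ always holds a vector $c_le_l$ with $c_l>0$. Position $k+1$ holds a multiple of a coordinate vector, and any later positions hold zero. So $M$ is always diagonal and nonsingular, and appending $c\,e_l$ gives $v=c\,e_l/M_{ll}$.

In stage $i$ the replacements are as follows.

- For $l<i$, the value $c_l$ is repeated. This gives $|v|\le1/c_l$.
- For $i<l\le k$, the value $c_l$ is replaced by $c_l^2/q_i^3$. This gives $|v|\le q_i^{-3}$.
- Positions $i$ and $k+1$ each receive $q_ic^2e_i$, where $c\,e_i$ is the most recently appended nonzero multiple of $e_i$. That vector is still in the current state, so $v$ is parallel to $e_i$ and $|v|\le q_i$.

We claim that $c_l\ge q_i^{-1/2}$ for all $l\ge i$ at the start of stage $i$. This holds for $i=1$, where $c_l=1$. If it holds for $i$, then for $l>i$ the ratio $c_l/q_i^3$ starts above $q_i^{-4}$ and is squared in each round. At the end of the stage, therefore,

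$$c_l\ge q_i^{-4\cdot2^{r_i}}\ge q_{i+1}^{-1/2},$$

which proves the claim.

For the active coordinate, $q_ic$ starts at or above $q_i^{1/2}$ and is squared at each filling of position $i$ or $k+1$. The last filling of position $i$ is the $(2r_i-1)$th. By (A.3), at the end of stage $i$,

$$c_i\ge q_i^{\,4^{r_i-1}-1}\ge q_{k+1}^3.$$

This value is retained in all later stages. Hence the repetitions in the first rule have $|v|\le q_{k+1}^{-3}$, which completes the proof of (i). The last state has $\lambda\ge\min_lc_l^2\ge q_{k+1}^6$, which gives (ii). ∎

*Proof of Theorem 1.* Fix $W_0$ as in Lemma 4 and take $Q$ large. Below, $C$ denotes constants that do not depend on $Q$.

Define the weights

$$p_j(\beta)=2^j\exp\left\{-\frac{(u_j'\beta)^2}{2Q_j^8}-\frac{|\beta-u_ju_j'\beta|^2}{2Q_j^{2/k}}\right\},\qquad j=1,\dots,J.$$

Then $p_1\ge p_*$ and $\int p_j\le CQ_j^5$. Because $Q_{j+1}^{1/k}\ge Q_j^4$, we also have $p_{j+1}\ge2p_j$.

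If $p$ is proportional to a normal density with covariance matrix $\Omega$, then $I(v,p)=v'\Omega^{-1}v\int p$. By (i), each window in segment $j$ therefore satisfies

$$I(v,p_j)\le CQ_j^5\max\{Q_j^2Q_j^{-8},\,Q_j^{-6}\}\le C/Q.\tag{A.4}$$

Let $d_1=p_1$ and $d_j=p_j-p_{j-1}$. For $j\ge2$ we have $d_j\ge p_j/2\ge p_{j-1}$. So $d_j$ is a weight and $I(v,d_j)\le4I(v,p_j)+2I(v,p_{j-1})$. Hence $I(v,d_j)\le CQ_J^5|v|^2$ for all $j$ and all $v$.

Let $\Gamma_j$ be the path supplied by Lemma 3 from the last state back to the first state of segment $j$. By (ii),

$$\sum_{W\in\Gamma_j}I(v,d_j)\le CQ_J^5\cdot6TQ_J^{-6}\le C/Q.\tag{A.5}$$

Segments $j,\dots,J$ followed by $\Gamma_j$ form a loop. Apply Lemma 2 to this loop, multiply by $d_j(\beta)$, integrate, and sum over $j$. A window in segment $j$ receives total weight $d_1+\dots+d_j=p_j$. Thus

$$0\ \ge\ \sum_{j=1}^J\ \sum_{W\in\text{segment }j}\int\Delta_\eta(W,\beta)\,p_j\,d\beta+\sum_{j=1}^J\sum_{W\in\Gamma_j}\int\Delta_\eta(W,\beta)\,d_j\,d\beta.$$

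The rearrangement is valid because every integrand is bounded below by an integrable function.

Apply (A.2) to the perturbations of the first window $W_0$, and (A.1) to the perturbations of all the other windows. For fixed $Q$ there are finitely many windows. At each of them $v$ is continuous, and $v(-W)=-v(W)$. So $E\,I(v(W^\eta),p)\to I(v(W),p)$ as $\eta\to0$. By (A.4) and (A.5),

$$\limsup_{\eta\to0}E\,D(W_0^\eta)\le C/Q.$$

The left side does not depend on $Q$, so it is zero. In particular, the averages of $\min(D,1)$ over cubes centered at $W_0$ tend to zero as the cubes shrink.

Almost every window satisfies the condition of Lemma 4. By the Lebesgue differentiation theorem, $D=0$ almost everywhere. Since $\bar p_*>0$, it follows that $f=\hat f$ almost everywhere. Every $P\in\mathcal P$ gives $(W,Y)$ a density, so $f$ and $\hat f$ have the same risk. ∎

For the variant in the second comment of Section 2.3, note that a periodic sequence with a uniformly distributed phase is stationary. Lemma 2 then holds directly with $\Delta$ in place of $\Delta_\eta$, and $(*)$ is not needed. The same proof, which uses only $T\ge k+1$, gives $D(W_0)=0$ for every $W_0$ in Lemma 4. Under any law in the larger class, $W$ is almost surely such a window.

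### A.3 Proof of Theorem 2

Fix $\beta$ and $P\in\mathcal G$, and let $k\ge4$. In this section all constants are absolute.

Let $C_n$ be the covariance matrix of $(\theta_1,\dots,\theta_n)$, and define

$$S_n=\sum_{t=1}^n\theta_t^2,\qquad L_n(u)=Ee^{-uS_n}=\det(I+2uC_n)^{-1/2},$$

$$G(n)=E\frac1{k+S_n}=\int_0^\infty e^{-ku}L_n(u)\,du.$$

The gain and the loss from shrinkage will both be compared with $G(T)$.

**Lemma 5.** There is a constant $K>1$ such that $G(n)\le KG(2n)$ for all $n\ge3$.

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_n$, and let $\gamma_j(n)$ be their $j$th elementary symmetric function. Put

$$H_n(u)=\sum_{j=0}^3(2u)^j\gamma_j(n),\qquad\tilde G(n)=\int_0^\infty e^{-ku}H_n(u)^{-1/2}\,du.$$

*Step 1: $G(n)\le\tilde G(n)\le11\sqrt e\,G(n)$.* The first inequality holds because $H_n\le\det(I+2uC_n)$.

For the second, let $\Lambda_j=\sum_{i\ge j}\lambda_i$ and $u_0=1/(2\Lambda_3)\in(0,\infty]$. For $u\le u_0$,

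$$\det(I+2uC_n)\le e\,(1+2u\lambda_1)(1+2u\lambda_2)\le eH_n(u).$$

So the part of $\tilde G(n)$ from $[0,u_0]$ is at most $\sqrt e\,G(n)$.

Suppose that $u_0<\infty$. Summing over increasing index sets gives $\gamma_j\le\Lambda_1\cdots\Lambda_j$. Summing over ordered triples of distinct indices gives $6\gamma_3\ge\Lambda_1\Lambda_2\Lambda_3$. Hence $H_n(u_0)\le24(2u_0)^3\gamma_3$, and so

$$H_n(u)\ge(u/u_0)^3H_n(u_0)/24.$$

The part of $\tilde G(n)$ from $[u_0,\infty)$ is therefore at most $10u_0e^{-ku_0}H_n(u_0)^{-1/2}$. The integrand is decreasing, so this is at most ten times the part from $[0,u_0]$.

*Step 2: $\gamma_j(2n)\le8^{30}\gamma_j(n)$ for $j\le3$.* Let $\mu$ be the spectral measure of $\{\theta_t\}$. Write $\gamma_j(n)$ as a sum of principal minors, and apply the Andréief and Cauchy-Binet identities. This gives

$$\gamma_j(n)=\frac1{j!}\int\det\left[\sum_{t=1}^ne^{it(\omega_r-\omega_s)}\right]_{r,s\le j}d\mu(\omega_1)\cdots d\mu(\omega_j).$$

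We compare these Gram matrices by an elementary inequality of the type due to Turán (1984). Let $g(t)=\sum_{r\le j}b_re^{it\omega_r}$ and $l=\lfloor n/3\rfloor$. The sequence $g$ satisfies a recurrence in steps of $l$ with characteristic roots $e^{il\omega_r}$. So $g(t)$ is a fixed linear combination of $g(t-l),\dots,g(t-jl)$, with coefficients of total modulus at most 7.

For $n'\ge n$, the Euclidean norm of $g$ on $[1,n'+l]$ is thus at most 8 times its norm on $[1,n']$. Since $5l\ge n$, the Gram matrix for $2n$ is at most $8^{10}$ times the Gram matrix for $n$, in the order of Hermitian forms. Taking determinants proves Step 2.

Step 2 gives $\tilde G(n)\le8^{15}\tilde G(2n)$, and Step 1 completes the proof. ∎

**Lemma 6.** There is a constant $C_2$ such that

$$E\frac{\theta_{T+1}^2}{(k+S_T)^2}\le\frac{C_2}TG(T).$$

*Proof.* Under the law with density $e^{-uS_T}/L_T(u)$ relative to $P$, the variable $\theta_{T+1}$ is centered normal. If its variance is $s^2$, then $L_{T+1}/L_T=(1+2us^2)^{-1/2}$. Using $x^{-2}=\int_0^\infty ue^{-ux}du$, we obtain

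$$E\frac{\theta_{T+1}^2}{(k+S_T)^2}=\frac12\int_0^\infty e^{-ku}L_T\left[(L_T/L_{T+1})^2-1\right]du.$$

The ratio $(L_n/L_{n+1})^2$ is the one-step prediction error variance, given $n$ past values, of $\sqrt{2u}\,\theta_t$ plus independent unit white noise. By stationarity it is nonincreasing in $n$. With $l=\lfloor T/2\rfloor\ge2$, it follows that

$$(L_T/L_{T+1})^2\le(L_{T-l}/L_T)^{2/l}.$$

Apply Jensen's inequality under the probability measure $e^{-ku}L_T(u)\,du/G(T)$, and then Lemma 5. The expectation is at most

$$\tfrac12G(T)\left[\{G(T-l)/G(T)\}^{2/l}-1\right]\le\tfrac12G(T)\,(K^{2/l}-1)\le C_2G(T)/T.\qquad∎$$

**Lemma 7.** There is a constant $C_0$ with the following property. Let $\Pi$ be a nonzero polynomial of degree at most $d$ on $\mathbb R^n$, let $\xi$ be standard normal, and let $0<s_i\le1$. Then

$$\big|E\log|\Pi(s_1\xi_1,\dots,s_n\xi_n)|-E\log|\Pi(\xi)|\big|\le C_0\,d\sum_i\log(1/s_i).$$

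*Proof.* The logarithm of the modulus of a nonzero polynomial is integrable under any nondegenerate normal law. Change one coordinate at a time, condition on the others, and factor the resulting polynomial in one variable over $\mathbb C$. It then suffices to show that $g(s)=E\log|s\xi_1-\zeta|$ satisfies $|sg'(s)|\le C_0$ for all $\zeta\in\mathbb C$.

Differentiate the normal density with respect to its scale, and use $E(\xi_1^2-1)=0$. This gives

$$sg'(s)=E[(\xi_1^2-1)\log U],\qquad U=\frac{|\xi_1-\omega|}{1+|\omega|},\qquad\omega=\zeta/s.$$

We have $U\le1+|\xi_1|$. For $x\le1/4$, the event $U\le x$ confines $\xi_1$ to an interval of length at most $2x(1+|\omega|)$, on which $|\xi_1|\ge(3|\omega|-1)/4$. Its probability is therefore at most a constant times $x$, uniformly in $\omega$. So $E\log^2U$ is uniformly bounded, and the Cauchy-Schwarz inequality finishes the proof. ∎

**Lemma 8.** There is a constant $c_2>0$ such that

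$$E\frac h{k+S_T}\ge c_2\frac kTG(T).$$

*Proof.* We start with a matrix version of the block argument that Sadov (2016) used to bound cyclic sums.

Let $N\ge2$ be a power of two. Divide the dates $1,\dots,NT$ into $N$ blocks of length $T$. Let $M_j$ be the moment matrix of block $j$, and put $\ell_j=\log\det M_j$. Let $h_t$ be the value of $h$ for the window $(X_{t-T+1},\dots,X_{t+1})$.

For $jT\le t\le(j+1)T$, put $A_t=\sum_{s=(j-1)T+1}^tX_sX_s'$. For $t<(j+1)T$ in this range,

$$h_t\ge X_{t+1}'A_t^{-1}X_{t+1}\ge\log\det A_{t+1}-\log\det A_t.$$

Summing, and using the concavity of $\log\det$, we get

$$\sum_{t=jT}^{(j+1)T-1}h_t\ge\log\det(M_j+M_{j+1})-\ell_j\ge k\log2+\tfrac12(\ell_{j+1}-\ell_j).$$

Now sum over $j<N$, divide by $k+S_{NT}$, and take expectations. The sum of $\theta_s^2$ over any $T$ of these dates is at most $S_{NT}$. By stationarity,

$$(N-1)T\,E\frac h{k+S_T}\ \ge\ (N-1)k\log2\;G(NT)+\frac12E\frac{\ell_N-\ell_1}{k+S_{NT}}.\tag{A.6}$$

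It remains to bound the last term. Write $(X_1,\dots,X_{NT})$ as a linear function of a standard normal vector. Let $E_u$ be expectation under the law of that vector tilted by $e^{-uS_{NT}}$. Let $E_{u,j}$ be expectation under the tilt that uses only the $\theta_t^2$ in block $j$. By stationarity, $E_{u,j}\ell_j$ does not depend on $j$.

Both tilted laws are centered normal, and the first has the larger precision matrix. After a linear change of variables, the second is standard and the first has independent coordinates with standard deviations $s_i\le1$. Comparing determinants gives $\prod_is_i=L_{NT}(u)/L_T(u)$.

Since $\det M_j$ is a nonzero polynomial of degree $2k$, Lemma 7 gives

$$|E_u\ell_j-E_{u,j}\ell_j|\le2kC_0\log(L_T/L_{NT}).$$

By Fubini's theorem, Jensen's inequality and Lemma 5,

$$\begin{aligned}\frac12\left|E\frac{\ell_N-\ell_1}{k+S_{NT}}\right|&\le2kC_0\int_0^\infty e^{-ku}L_{NT}\log\frac{L_T}{L_{NT}}\,du\\&\le2kC_0\,G(NT)\log\frac{G(T)}{G(NT)}\\&\le2kC_0\,G(NT)\,\log K\,\log_2N.\end{aligned}$$

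Choose the absolute constant $N$ so that $2C_0\log K\log_2N\le\frac12(N-1)\log2$. Then (A.6) gives

$$E\frac h{k+S_T}\ge\frac{k\log2}{2T}\,G(NT)\ge\frac{k\log2}{2T}\,K^{-\log_2N}G(T).\qquad∎$$

*Proof of Theorem 2.* Condition on $W$. Put $a=ck$, $z=M^{1/2}\hat\beta$ and $w=M^{-1/2}X_{T+1}$. Then $z$ is normal with identity covariance matrix, and

$$|Ez|^2=S_T,\qquad|w|^2=h,\qquad w'Ez=\theta_{T+1},\qquad f_c=(1-a\hat\sigma^2/|z|^2)\,w'z.$$

The variable $\hat\sigma^2$ is independent of $z$, with $E\hat\sigma^2=1$ and $E\hat\sigma^4=1+2/(T-k)\le2$. Stein's identity gives

$$\Delta\le-2ah\,E|z|^{-2}+(4a+2a^2)\,E\frac{(w'z)^2}{|z|^4}.$$

By Jensen's inequality, $E|z|^{-2}\ge1/(k+S_T)$. For the second expectation we use the identity of Bock (1975), in the form given by Huber and Leeb (2012, Proposition A.1):

$$E\frac{(w'z)^2}{|z|^4}=h\,E[\chi^2_{k+2}(S_T)]^{-2}+\theta_{T+1}^2\,E[\chi^2_{k+4}(S_T)]^{-2}.$$

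Here $\chi^2_n(S)$ is a noncentral chi-squared variable with noncentrality $S$.

Let $V$ be Poisson with mean $S_T/2$. The Poisson mixture representation shows that both expectations on the right are at most

$$E\frac1{(k+2V)(k+2V-2)}\le\min\left\{\frac2{k^2},\frac1{S_T^2}\right\}\le\frac8{(k+S_T)^2}.$$

For the first inequality we used $k\ge4$ and $E[(V+1)(V+2)]^{-1}\le4/S_T^2$.

Put $\kappa=16(2+a)/k=32/k+16c$. If $\kappa\le1$, these bounds give

$$\frac\Delta a\le-\frac h{k+S_T}+\kappa k\,\frac{\theta_{T+1}^2}{(k+S_T)^2}.$$

Choose $k_0\ge4$ and $c_0$ so that $\kappa\le\min\{1,\,c_2/(2C_2)\}$ whenever $k\ge k_0$ and $c\le c_0$. Now average over $W$. By Lemmas 6 and 8,

$$E\Delta\le-\frac{c_2}2\,\frac{ak}T\,G(T).$$

Finally, Jensen's inequality gives $G(T)\ge1/(k+T\beta'\Sigma\beta)$. This yields (2.3) with $c_1=c_2/2$. ∎
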